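# Gaussian Curvature and the Number of Constraints in Balancing Domain Decomposition for Thin Shells

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the smallest condition number that Balancing Domain Decomposition by Constraints can attain with $m$ coarse degrees of freedom per substructure, over all weights and all constraints that include the corners. The problem is a Koiter shell of thickness $t$ with a fixed smooth midsurface, conforming elements of size $h$, and sufficiently small, shape regular substructures of size $H$. Let $Z=H^2/t$ and $m\ge C(1+\log(H/h))$. For every midsurface, the optimum is $O(1+Z^2/m^6)$. If $h^2\le t$, this order is exact whenever the Gaussian curvature is negative somewhere. Under the same mesh condition, the exact order is $1+Z^2/m^8$ on developable surfaces without flat points, and $1+Z^2e^{-\Theta(\sqrt m)}$ on surfaces of positive curvature. A known adaptive method attains all three upper bounds.

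**Keywords.** Iterative substructuring, BDDC, Koiter shells, adaptive coarse spaces, lower bounds

**AMS Subject Classification.** 65N55, 65F08, 74K25

## 1 Introduction

This paper determines how many constraints Balancing Domain Decomposition by Constraints (BDDC) needs on a thin shell, and how the best condition number grows when fewer are used. The upper bounds come from counting eigenvalues of edge problems. The lower bounds come from displacements that bend the shell without stretching it.

BDDC is due to Dohrmann [9]. Mandel and Dohrmann [18] gave an algebraic convergence theory for general constraint and weight matrices, and applied it to scalar problems and plates. Shells were already a target of its predecessors, the methods of Le Tallec, Mandel, and Vidrascu [15] and Farhat et al. [10]. Bounds uniform in the thickness are known for flat Reissner–Mindlin plates [2, 16], and BDDC for curved shells was studied numerically in [3]. Adaptive methods [14, 19, 21], recently applied to Kirchhoff–Love plates [13], select constraints from local eigenproblems. Their theory controls the condition number, but not the number of constraints selected. We know of no published estimate of that number for curved shells, and of no published lower bound for shells that covers all constraints and weights.

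Let $\kappa_{\rm opt}(m)$ be the infimum of the condition number over all BDDC methods with at most $m$ coarse degrees of freedom per substructure, corners included. Put $Z=H^2/t$. In the setting of Section 4.1, with $h^2\le t$ and $m\ge C(1+\log(H/h))$, Theorems 8 and 11 give the following.

| Midsurface | Order of $\kappa_{\rm opt}(m)$ | $m$ needed for bounded $\kappa$, up to an added $O(1+\log(H/h))$ |
|---|---|---|
| negative curvature somewhere | $1+Z^2/m^6$ | $Z^{1/3}$ |
| developable, no flat points | $1+Z^2/m^8$ | $Z^{1/4}$ |
| positive curvature | $1+Z^2e^{-\Theta(\sqrt m)}$ | $\log^2(1+Z)$ |

The upper bound in the first row holds for every smooth midsurface, with no relation between $h$ and $t$. Theorem 12 shows that, in the presence of negative curvature, $Z^{1/3}$ coarse functions per substructure are also necessary for any scalable two-level Additive Schwarz method.

The lengths $t^{1/3}$ and $t^{1/4}$ are familiar from the study of layers in shells [22] and of Korn constants [11, 12]. Those analyses treat each type of surface separately. Our general bound rests on an algebraic argument that averages over the position of a cut (Theorem 3). It is related to the trace arguments used to count harmonic functions by Colding and Minicozzi [7] and Li and Wang [17]. For positive curvature we use Vekua's similarity principle [24] and geometrically clustered poles, an idea of Newman [20].

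Section 2 formulates the method, and Section 3 contains the algebraic estimates. Section 4 introduces the shell problem and its local inequalities. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

## 2 Formulation of the method

### 2.1 Matrix components and assumptions

The notation is close to that of [18].

- $K=\sum_{i=1}^N R_i^TK_iR_i$ acts on the space $X$ of vectors of degrees of freedom (dofs). The matrix $R_i:X\to X_i$ selects the dofs of substructure $i$, and $K_i$ is symmetric positive semidefinite. We write $(u,z)_i=u^TK_iz$, $|u|_i^2=(u,u)_i$, and $|u|^2=u^TKu$.

- A dof that belongs to only one substructure is interior. The remaining, interface dofs are divided into corner dofs, of which there is at least one, and edges. The dofs of an edge $F$ belong to the same two substructures and to no other. Their values are denoted by $u_F$. A substructure has at most four edges and at most 20 corner dofs.

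- The corners remove all zero energy modes:
$$u_i\in X_i\text{ agree at the corner dofs and }\sum_i|u_i|_i^2=0\quad\Longrightarrow\quad\text{all }u_i=0.\tag{1}$$

- The rows of the constraint matrix $C_i$ are the coarse dofs of substructure $i$. They are linearly independent, do not involve interior dofs, and include the corner dofs. With $R_{ci}$ the global to local map of coarse dofs, let
$$\tilde X=\{(u_i):\ \exists u_c\ \forall i\quad C_iu_i=R_{ci}u_c\}.$$
Elements of $\tilde X$ agree at the corner dofs. We assume that $Ru=(R_iu)\in\tilde X$ for all $u\in X$.

- The weights $W_i$ are any square matrices such that
$$\sum_iR_i^TW_iR_i=I.\tag{2}$$

We call a method with such constraints and weights *admissible*.

### 2.2 The preconditioner

Let $P$ be the $K$-orthogonal projection onto the vectors that vanish on the interface, and let $V=\operatorname{range}(I-P)$. Define
$$E:\tilde X\to V,\qquad Eu=(I-P)\sum_iR_i^TW_iu_i.$$
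By (1), the energy $\sum_i|u_i|_i^2$ is positive definite on $\tilde X$. If $\tilde K$ is its matrix, the preconditioner of [18, Theorem 2] is $M=E\tilde K^{-1}E^T$; see [19]. Let $\kappa$ be the condition number of $MK$ on $V$. The next fact is standard [4, 19].

**Lemma 1** *For an admissible method, $\kappa=\sup_{0\ne u\in\tilde X}|Eu|^2/\sum_i|u_i|_i^2$.*

**Proof.** With adjoints taken in the energy inner products, $MK=EE^*$. The map $R$ is an isometry, and $ER=I-P$ by (2). If $Q$ is the orthogonal projection of $\tilde X$ onto $(RX)^\perp$, then $EE^*=I+EQE^*$ on $V$. The rank of $Q$ is at most the number of edge dofs, which is less than $\dim V$. Hence the smallest eigenvalue is one, and the largest is $\|E\|^2$. ∎

### 2.3 The adaptive method

We recall the method with deluxe weights and parallel sums [14, 21]. Let the edge $F$ belong to substructures $i$ and $j$. Let $X_i^F\subset X_i$ consist of the vectors whose interface dofs vanish outside $F$. Define quadratic forms, identified with their matrices, by
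$$
\begin{aligned}
S_i(g)&=\min\{|u|_i^2:\ u\in X_i^F,\ u_F=g\},\\
S_F(g)&=\min\{S_i(g_i)+S_j(g_j):\ g_i-g_j=g\},\\
\tilde S_F(g)&=\min\{|u_i|_i^2+|u_j|_j^2:\ u_i\in X_i,\ u_j\in X_j,\ u_{i,F}-u_{j,F}=g\}.
\end{aligned}
$$
The forms $S_i$ and $S_F$ are positive definite by (1).

Given $m\ge20$, put $n=\lfloor(m-20)/8\rfloor$. Take eigenvectors $g^k$ for the $2n$ smallest eigenvalues of $\tilde S_Fg=\mu S_Fg$, or all eigenvectors if there are fewer. The coarse dofs are the corner dofs and the functionals $(g^k)^TS_Fu_F$, so there are at most $m$ per substructure. The weight $W_i$ is block diagonal. It equals $(S_i+S_j)^{-1}S_i$ on $F$, and the inverse multiplicity at corner and interior dofs.

## 3 Algebraic condition number bounds

Let $\omega_n$ be the infimum of the numbers $\omega\ge1$ such that, for every substructure $i$ and each of its edges $F$,
$$S_i(u_F)\le\omega|u|_i^2\quad\text{on a subspace of }X_i\text{ of codimension at most }n.\tag{3}$$
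The usual analysis of the adaptive method [14, 21] takes the following form.

**Lemma 2** *The adaptive method satisfies $\kappa\le25\,\omega_n$.*

**Proof.** Suppose (3) holds. Choose a minimizing pair in the definition of $\tilde S_F(g)$ linearly in $g$. On a subspace of codimension at most $2n$, both members of the pair satisfy (3), so that $S_F(g)\le\omega\tilde S_F(g)$. By the minimax principle, this inequality holds for all $g$ that are $S_F$-orthogonal to the selected eigenvectors. In particular, it holds for the jump $g_F=u_{i,F}-u_{j,F}$ of any $u\in\tilde X$.

In Lemma 1 we may take each $u_i$ discrete harmonic. Then $u_i-R_iEu$ is discrete harmonic and vanishes at the corners. By the choice of weights, the values of these differences on the two sides of $F$ form the minimizing pair for $S_F(g_F)$. Therefore
$$\sum_i|u_i-R_iEu|_i^2\le4\sum_FS_F(g_F)\le4\omega\sum_F\tilde S_F(g_F)\le16\,\omega\sum_i|u_i|_i^2,$$
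and $\kappa\le(1+4\sqrt\omega)^2$. ∎

The main algebraic result bounds $\omega_n$ by a family of cutoff operations. None of them needs to be stable on its own.

**Theorem 3** *Let $A\ge1$. Suppose that for each substructure $i$, each of its edges $F$, and each $s\in[1,2]$, there are a subspace $X_{i,s}\subset X_i$ of codimension at most $n$ and a positive semidefinite quadratic form $G_s$ on $X_i$, measurable in $s$, such that*
$$\int_1^2G_s(u)\,ds\le A|u|_i^2\qquad\forall u\in X_i.\tag{4}$$
*Suppose also that for each $u\in X_{i,s}$ there is $u^\circ\in X_i^F$ with $u^\circ_F=u_F$ and*
$$|(u^\circ,z)_i|\le G_s(u)^{1/2}G_s(z)^{1/2}\qquad\forall z\in X_i.\tag{5}$$
*Then $\omega_{2n}\le4A^2$.*

**Remark 4** In the application, $u^\circ$ is $u$ cut off across a thin strip, whose position is given by $s$. The form $G_s$ is the energy with a large weight in that strip. Condition (4) asks only that the weight be bounded on average.

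**Proof of Theorem 3.** Let $Y$ be a subspace of the largest dimension $d$ on which $S_i(u_F)-4A^2|u|_i^2$ is positive definite. This form is nonpositive on a subspace of codimension $d$, so it suffices to show that $d\le2n$.

Equip $Y$ with the inner product given by $S_i(u_F)$. Let $z(u)\in X_i^F$ be the minimizer that defines $S_i(u_F)$, and put
$$Q_s(u)=2A\,G_s(u)+(2A)^{-1}G_s(z(u)).$$
For $u\in Y$, (4) gives
$$\int_1^2Q_s(u)\,ds\le2A^2|u|_i^2+\tfrac12S_i(u_F)\le S_i(u_F).$$
Hence the trace of $Q_s$ on $Y$ has mean at most $d$.

Now let $u\in Y\cap X_{i,s}$. The vector $u^\circ-z(u)$ vanishes on the interface, so it is orthogonal to $z(u)$. By (5),
$$S_i(u_F)=(u^\circ,z(u))_i\le\tfrac12Q_s(u).$$
Since $Q_s\ge0$ and $\dim(Y\cap X_{i,s})\ge d-n$, the trace of $Q_s$ is at least $2(d-n)$ for every $s$. Thus $2(d-n)\le d$. ∎

The lower bounds use the weights only through the next observation.

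**Lemma 5** *Consider an admissible method and an edge $F$ of substructures $i$ and $j$. Let $u\in X$ satisfy $C_iR_iu=0$ and $C_jR_ju=0$. Then there is $u^\circ\in X$ that vanishes on all substructures sharing no dof with $i$ or $j$, and satisfies*
$$u^\circ_F=u_F,\qquad|u^\circ|^2\le\kappa\,(|R_iu|_i^2+|R_ju|_j^2).$$

**Proof.** Let $z$ have the components $R_iu$ and $R_ju$ on these two substructures and zero on all others. Then $z\in\tilde X$, and we put $u^\circ=Ez$. Only the terms $i$ and $j$ contribute to the rows of (2) that belong to $F$, so $u^\circ_F=u_F$. The projection $P$ acts in each substructure separately, which gives the support. The estimate follows from Lemma 1. ∎

## 4 Verification of assumptions for Koiter shells

### 4.1 The shell problem and its discretization

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon, and let $\varphi$ be a smooth immersion of a neighborhood of $\overline\Omega$ into $\mathbb R^3$. Denote its second fundamental form by $b$, its Christoffel symbols by $\Gamma^\sigma_{\alpha\beta}$, and its Gaussian curvature by $\mathcal K$.

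A displacement $u=(v,w)$ has covariant tangential components $v=(v_1,v_2)\in(H^1)^2$ and a normal component $w\in H^2$. Koiter's membrane and bending strains [5] have the form
$$\gamma(u)=\nabla^sv-wb,\qquad(\nabla^sv)_{\alpha\beta}=\tfrac12(\partial_\alpha v_\beta+\partial_\beta v_\alpha)-\Gamma^\sigma_{\alpha\beta}v_\sigma,\qquad\rho(u)=\nabla^2w+\mathcal Lu,$$
where $\mathcal L$ is a first order operator with smooth coefficients. For a thickness $0<t\le1$, the energy on a set $B$ is
$$|u|_B^2=\int_Be(u)\,dx,\qquad e(u)=\mathbb A\gamma(u):\gamma(u)+t^2\,\mathbb B\rho(u):\rho(u).$$
The tensors $\mathbb A$ and $\mathbb B$ are symmetric, measurable, bounded, and uniformly positive definite.

The substructures $\Omega_i$ are triangles or convex quadrilaterals forming a conforming coarse mesh. Their diameters are at most $H$, their sides are comparable to $H$, and their angles are bounded away from $0$ and $\pi$. Each is a union of elements of a shape regular, quasi-uniform triangulation with largest diameter $h$. The components of $v$ are continuous piecewise polynomials of a fixed degree at least two, and $w$ is discretized by the HCT element. The shell is clamped on a nonempty union of sides of the coarse mesh lying on $\partial\Omega$.

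Constants $C$ and $c$ depend only on the surface, the bounds on $\mathbb A$ and $\mathbb B$, the polynomial degree, and the regularity of the two meshes. Throughout, we assume $H\le H_0$, where $H_0\le1$ is a sufficiently small constant of this kind. An unmarked $\|\cdot\|$ is an $L^2$ norm.

The corner dofs are the five values $(v,w,\nabla w)$ at each vertex shared by substructures. To verify (1), recall that a displacement of zero energy is a rigid motion $\mathbf p+\mathbf q\times\varphi$ [5]. If its five values vanish at a point, then $\mathbf q$ is normal to the surface there. If the motion also vanishes at a second point, then $\mathbf q$ is parallel to the chord between the two. For a short chord this forces $\mathbf q=\mathbf p=0$. Hence neighboring substructures have the same rigid motion, and the clamped side makes it zero.

### 4.2 Local estimates

On a substructure, on a pair of adjacent substructures, or on $\Omega$, define a projection $\Pi$ onto the finite element space without boundary conditions. For each dof, choose an element containing its node, and evaluate the dof on the $L^2$ projection onto the shape functions of that element. Let $U_T$ be the union of the elements that touch an element $T$. The usual scaling argument, cf. [6], gives
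$$|f-\Pi f|_{H^j(T)}\le Ch^{k-j}|f|_{H^k(U_T)},\qquad0\le j\le k,\tag{6}$$
with $j\le1$, $k\le3$ for $f=v_\alpha$, and $k\le2$ for $f=w$. In particular,
$$|u-\Pi u|_T\le Ct\,\big(|v|_{H^3(U_T)}+|w|_{H^2(U_T)}\big)\qquad\text{if }h^2\le t.\tag{7}$$

Let $B$ be a subset of a substructure with diameter comparable to $\epsilon$. Assume that $B$ is either a patch $U_T$ or a convex set containing a disc of radius $c\epsilon$. The scaled Korn and Poincaré inequalities hold on such sets with uniform constants [1]. Put
$$\|v\|_{1,B}=\sum_{j=0}^1\epsilon^{j-1}|v|_{H^j(B)},\qquad\|w\|_{2,B}=\sum_{j=0}^2\epsilon^{j-2}|w|_{H^j(B)}.$$
On $B$, and with the same $\epsilon$ on any subset of $B$, the definition of the strains gives
$$|u|_B\le C\big(\|v\|_{1,B}+(\epsilon^2+t)\|w\|_{2,B}\big).\tag{8}$$

**Lemma 6** *If the six means of $v$, $\partial_1v_2-\partial_2v_1$, $w$, and $\nabla w$ over $B$ vanish, then*
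$$\|v\|_{1,B}\le C(1+\epsilon^2/t)|u|_B,\qquad\|w\|_{2,B}\le Ct^{-1}|u|_B.$$

**Proof.** The Korn and Poincaré inequalities give
$$
\begin{aligned}
\|v\|_{1,B}&\le C\big(\|\gamma(u)\|+\epsilon\|v\|_{1,B}+\epsilon^2\|w\|_{2,B}\big),\\
\|w\|_{2,B}&\le C\big(\|\rho(u)\|+\epsilon\|w\|_{2,B}+\|v\|_{1,B}\big).
\end{aligned}
$$
Since $\epsilon\le CH_0$ is small, absorption yields $\|w\|_{2,B}\le C(\|\rho(u)\|+\|\gamma(u)\|)$. Both estimates follow. ∎

**Lemma 7** *If $h^2\le t$, then $|\Pi u|_T\le C\big(|u|_{U_T}+t\|u\|_{H^1(U_T)}\big)$.*

**Proof.** The values at one point of the six quantities in Lemma 6 determine a rigid motion, uniformly on $\overline\Omega$. By continuity, so do their means over a small set. Hence there is a rigid motion $q$ with the same means over $U_T$ as $u$, and $\|q\|_{H^3(U_T)}\le C\|u\|_{H^1(U_T)}$.

By (6), (8), and Lemma 6 with $\epsilon=h$, we have $|\Pi(u-q)|_T\le C|u-q|_{U_T}=C|u|_{U_T}$. By (7), $|\Pi q|_T=|q-\Pi q|_T\le Ct\|q\|_{H^3(U_T)}$. ∎

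### 4.3 Adapted coordinates

Since $v$ and $\gamma$ are tensors, we may change coordinates locally. We then translate and divide the coordinates by a length $\epsilon\le CH_0$, and replace $v$ by $v/\epsilon$. The strain $\gamma$ keeps its values and its form, with $\epsilon\Gamma$ in place of $\Gamma$, and $L^2$ norms are divided by $\epsilon$.

Call the scaled variables $y$. Let $Q_1=(-1,1)^2$ and $Q_2=(-2,2)^2$, and let $D$ be the unit disc. Three classical charts will be used [8, 24]. On a compact set of points of one type, their bounds are uniform.

*Negative curvature.* In asymptotic coordinates, $b_{11}=b_{22}=0\ne b_{12}$, so
$$\gamma_{11}=\partial_1v_1-\epsilon\Gamma_{11}^\sigma v_\sigma,\qquad\gamma_{22}=\partial_2v_2-\epsilon\Gamma_{22}^\sigma v_\sigma.\tag{9}$$
The one-dimensional Poincaré inequality and absorption give
$$\|v\|+\|\partial_1v_1\|\le C\|\gamma(u)\|\qquad\text{for }u\text{ with compact support in }Q_1.\tag{10}$$

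*Developable surfaces without flat points.* Here $\mathcal K\equiv0$ and $b\ne0$. Take as the first coordinate the arc length along the rulings, measured from an orthogonal trajectory. Before scaling, the metric is $\operatorname{diag}(1,g)$ with a smooth $g>0$, and $b_{11}=b_{12}=0\ne b_{22}$. Consequently,
$$\gamma_{11}=\partial_1v_1,\qquad2\gamma_{12}=\partial_2v_1+g\,\partial_1(v_2/g).\tag{11}$$

*Positive curvature.* Take coordinates in which $b$ is a multiple of the identity. Identify $y$ with $z=y_1+iy_2$ and $v$ with $v_1+iv_2$. Then
$$\tfrac12(\gamma_{11}-\gamma_{22})+i\gamma_{12}=\bar\partial v-\mathcal Av,\qquad\mathcal Av=A_1v+A_2\bar v,\tag{12}$$
where $A_1$, $A_2$, and their derivatives are $O(\epsilon)$.

The Cauchy transform $\mathcal Tf=(\pi z)^{-1}*(1_Df)$ satisfies $\bar\partial\mathcal Tf=1_Df$ and is bounded on each $L^p(D)$. Thus $I-\mathcal T\mathcal A$ is invertible there. If $\bar\partial v=1_D\mathcal Av$ in an open set, the similarity principle [24] gives in that set
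$$v=e^\psi\Phi,\qquad\Phi\text{ holomorphic},\qquad|\psi|\le C.\tag{13}$$
Here $\psi=\mathcal T(\mathcal Av/v)$, with the quotient set to zero where $v=0$.

## 5 Condition number bounds for shell elements

**Theorem 8** *Assume the setting of Section 4.1. There is a constant $C_0$ such that, for $m\ge C_0(1+\log(H/h))$, the adaptive method satisfies the following.*

*(a) For every midsurface, $\kappa\le C(1+Z^2/m^6)$.*

*(b) If $h^2\le t$, and $\mathcal K=0$ and $b\neq0$ throughout a neighborhood of $\overline\Omega$, then $\kappa\le C(1+Z^2/m^8)$.*

*(c) If $h^2\le t$ and $\mathcal K>0$ on $\overline\Omega$, then $\kappa\le C(1+Z^2e^{-c\sqrt m})$.*

**Remark 9** By Lemma 6, a shell behaves like a plate on the length $\sqrt t$. Constraints placed at that spacing number $Z^{1/2}$ per edge, which is a fixed fraction of all edge dofs when $h^2=t$. By part (a), $m=O((H/h)^{2/3})$ suffices for bounded $\kappa$ whenever $h^2\le t$. The cost $m^3$ of factoring a dense matrix of that size is then at most proportional to the number of elements in a substructure.

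By Lemma 2, it is enough to prove the three bounds for $\omega_n$, with $n$ in place of $m$.

### 5.1 A family of cutoff functions

Fix $\Omega_i$ and $F$. Choose Cartesian coordinates so that $F=(0,L)\times\{0\}$ and $\Omega_i\subset\{x_2>0\}$. Put $r=x_1(L-x_1)/L$. There is a constant $0<a\le1/2$ such that
$$\{0<x_1<L,\ 0<x_2<4ar\}\subset\Omega_i.$$
A disc of radius $ar/4$ about a point with $0\le x_2\le3ar$ then meets $\partial\Omega_i$ only in $F$.

Let $\Lambda=3$ in part (a), and let $\Lambda\ge3$ be the constant of Lemma 10 in parts (b) and (c). Put $\delta=a/(4\Lambda)$. For a parameter $k\ge0$, define
$$\epsilon(r)=\frac{\delta r}{1+k(r/H)^{2/3}}.$$
This function increases to infinity, its derivative is at most $\delta$, and $\epsilon(r)/r$ is nonincreasing. Define $r_0$ by $\epsilon(r_0)=9h$, so that $r_0\ge9h/\delta$.

Fix a smooth $\theta$ equal to one on $(-\infty,-1]$ and to zero on $[1,\infty)$. For $s\in[1,2]$, define on $\overline\Omega_i$
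$$\chi_s(x)=\theta\left(\frac{x_2-a(sr-r_0)}{\epsilon(r)}\right)\quad\text{if }0<x_1<L,\qquad\chi_s(x)=0\quad\text{otherwise}.$$
Let $\Sigma_s\subset\overline\Omega_i$ be the strip where the argument of $\theta$ lies in $[-1,1]$. Both $\Sigma_s$ and the support of $\chi_s$ lie in $\{r\ge r_0/3,\ x_2\le3ar\}$. There, $\epsilon\ge3h$ and $|\nabla^j\chi_s|\le C\epsilon^{-j}$ for $j\le3$.

*Boundary values.* Let $u\in X_i$. The support of $\chi_s$ is farther than $h$ from $\partial\Omega_i\setminus F$, so $\Pi(\chi_su)\in X_i^F$. Also, $\chi_s=1$ on every element containing a node of $F$ with $r\ge3r_0$.

Put $r_1=\min(r_0,L)$. The number of the other nodes of $F$ is at most $C(1+r_1/h)$, and $r_1/h\le9r_1/\epsilon(r_1)\le C(1+k)$. Therefore the equation
$$(\Pi(\chi_su))_F=u_F\tag{14}$$
imposes at most $C(1+k)$ linear conditions on $u$.

*Covering.* By Vitali's lemma, choose points $x^l\in\Sigma_s$, with values $\epsilon_l$ of $\epsilon$, such that the discs $B(x^l,\epsilon_l)$ cover $\Sigma_s$ and the discs $B(x^l,\epsilon_l/5)$ are disjoint. Put
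$$B_l=B(x^l,\Lambda\epsilon_l)\cap\Omega_i.$$
Each $B_l$ is convex and contains a half disc. On it, $r$ and $\epsilon$ differ from their values at $x^l$ by at most one eighth of those values. Hence the $B_l$ have bounded overlap.

All the discs lie in the wider strip
$$\Sigma_s^+=\{r\ge r_0/4,\ |x_2-a(sr-r_0)|\le C\epsilon\}.$$
Their number is therefore at most
$$C\int_{\Sigma_s^+}\frac{dx}{\epsilon^2}\le C\int_{r\ge r_0/4}\frac{dx_1}{\epsilon}\le C\Big(1+\log\frac Hh+k\Big).\tag{15}$$

### 5.2 Arbitrary surfaces

**Proof of Theorem 8(a).** Let $k\ge1$. Define $X_{i,s}$ by (14) and by the six conditions of Lemma 6 on every $B_l$. Its codimension is bounded as in (15). For $u\in X_{i,s}$, put $u^\circ=\Pi(\chi_su)$.

If $U_T$ does not meet $\Sigma_s$, then $u^\circ$ equals $u$ or zero on $T$. Otherwise $U_T\subset\overline B_l$ for some $l$. By (6), (8), the bounds on $\chi_s$, and Lemma 6,
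$$\Big(\sum_{T:\,U_T\subset\overline B_l}|u^\circ|_T^2\Big)^{1/2}\le C\big(\|v\|_{1,B_l}+(\epsilon_l^2+t)\|w\|_{2,B_l}\big)\le C\Big(1+\frac{\epsilon_l^2}t\Big)|u|_{B_l}.$$
Consequently,
$$|(u^\circ,z)_i|\le|u|_i|z|_i+C\sum_l(1+\epsilon_l^2/t)\,|u|_{B_l}|z|_{B_l}.$$
The Cauchy–Schwarz inequality and the bounded overlap give (5) with
$$G_s(u)=|u|_i^2+C\int_{\Sigma_s^+\cap\Omega_i}(1+\epsilon^2/t)\,e(u)\,dx.$$

For fixed $x$, the set of $s$ with $x\in\Sigma_s^+$ has measure at most $C\epsilon/r$. Moreover,
$$\Big(1+\frac{\epsilon^2}t\Big)\frac\epsilon r\le1+\frac{Z}{k^3}.$$
Thus (4) holds with $A=C(1+Z/k^3)$. Theorem 3 gives $\omega_n\le C(1+Z^2/k^6)$ whenever $n\ge C(1+\log(H/h)+k)$. Take $k=cn$. ∎

### 5.3 Developable surfaces and surfaces of positive curvature

Write $\eta\odot v$ for the symmetrized tensor product, so that $\gamma(\chi u)=\chi\gamma(u)+\nabla\chi\odot v$. The next lemma controls the last term with few conditions.

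**Lemma 10** *Let the surface be as in Theorem 8(b) or (c). There is a constant $\Lambda\ge3$ with the following property. Let $B=B(x,\Lambda\epsilon)\subset\Omega_i$ and $\tau=t/\epsilon^2\le1$. Let $\eta$ be a smooth covector field supported in $B(x,2\epsilon)$, with $|\nabla^j\eta|\le C\epsilon^{-1-j}$ for $j\le2$.*

*For all $u$ in a subspace of codimension at most $C\tau^{-1/4}$ in case (b), or $C(1+\log(1/\tau))$ in case (c), there is $u^c=(v^c,w^c)$ supported in $B(x,2\epsilon)$ such that*
$$\|\gamma(u^c)+\eta\odot v\|+t\big(\|v^c\|_{1,B}+\|w^c\|_{2,B}\big)\le C|u|_B.\tag{16}$$

**Proof.** Impose the conditions of Lemma 6 on $B$. Pass to adapted coordinates, scaled by a fixed multiple of $\epsilon$ so that $B(x,2\epsilon)$ lies in $|y|<1/2$. Choose $\Lambda$ so that the image of $B$ contains $Q_2$. Multiply $\eta$ by the scaling length, which leaves $\eta\odot v$ unchanged and makes $\eta$ bounded in $C^2$.

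All further conditions will be linear in $u$, so we may normalize $|u|_B=\epsilon$. In the scaled variables, Lemma 6 gives
$$\|\gamma(u)\|\le C,\qquad\|v\|_{H^1(Q_2)}+\|w\|_{H^2(Q_2)}\le C/\tau.$$
It suffices to obtain
$$\|\gamma(u^c)+\eta\odot v\|\le C,\qquad\|v^c\|_{H^1}+\|w^c\|_{H^2}\le C/\tau.\tag{17}$$

*Case (c).* Let $f$ be the left side of (12), and put $v^a=(I-\mathcal T\mathcal A)^{-1}\mathcal Tf$. Then $\|v^a\|\le C$. The remainder $v^b=v-v^a$ solves $\bar\partial v^b=\mathcal Av^b$ in $D$, and $\|v^b\|_{L^2(D)}\le C/\tau$.

Require that $v^b$ vanish at $\nu$ fixed distinct points of $|z|\le1/2$. These are $2\nu$ real conditions. Write $v^b=e^\psi\Phi$ as in (13), and divide $\Phi$ by the Blaschke factors of these points for the disc $|z|<3/4$. With an absolute constant $\vartheta<1$, we obtain
$$\max_{|z|\le1/2}|v^b|\le C\vartheta^\nu\max_{|z|=3/4}|\Phi|\le C\vartheta^\nu/\tau.$$
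For $\nu\ge C(1+\log(1/\tau))$, (17) holds with $u^c=0$.

*Case (b).* We first remove the rough part of $v$. Let $v^a\in H^1_0(Q_2)^2$ minimize $\|\nabla^sv^a-\gamma(u)\|$. Korn's inequality gives $\|v^a\|_{H^1}\le C$. The remainder $v^b=v-v^a$ solves the strongly elliptic system
$$(\nabla^s)^*\nabla^sv^b=(\nabla^s)^*(wb).$$
By interior regularity, $\|v^b\|_{H^3(Q_1)}\le C/\tau$. Both $\eta\odot v^a$ and $\gamma(v^b,w)$ are bounded in $L^2$. We may therefore replace $v$ by $v^b$ and work on $Q_1$.

Fix $\mu\in C_c^\infty(-1,1)$ with integral one, and put $\langle f\rangle=\int\mu(y_1)f\,dy_1$. Let $Jf$ be the primitive of $f$ in $y_1$ with $\langle Jf\rangle=0$. The operator $J$ is bounded on each $H^j(Q_1)$ and commutes with $\partial_2$, and $f=\langle f\rangle+J\partial_1f$.

Put $p=v_2/g$ and $\phi_0(y_2)=\int_0^{y_2}\langle p\rangle$, so that $\|\phi_0\|_{H^4}\le C/\tau$. By (11),
$$\partial_2\langle v_1\rangle=2\langle\gamma_{12}\rangle+\int\partial_1(\mu g)\,p\,dy_1.$$
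Hence $\langle v_1\rangle=f^a+f^b$ with $|f^a|_{H^1}\le C$ and $|f^b|_{H^4}\le C/\tau$.

Divide $(-1,1)$ into $\nu=\lceil\tau^{-1/4}\rceil$ equal intervals. Require $\langle v_1\rangle$ and $\phi_0$ to be orthogonal to the cubic polynomials on each interval. These $8\nu$ conditions give
$$\|\langle v_1\rangle\|+\|\phi_0\|\le C(\nu^{-1}+\nu^{-4}/\tau)\le C.$$
Since $v_1=\langle v_1\rangle+J\gamma_{11}$, also $\|v_1\|\le C$. Using (11) again,
$$p=\partial_2\big(\phi_0-J(v_1/g)\big)+J\big(2\gamma_{12}/g+v_1\partial_2(1/g)\big).$$
Thus $\phi=g\,(\phi_0-J(v_1/g))$ satisfies
$$\|\phi\|+\|\partial_1\phi\|+\|v_2-\partial_2\phi\|\le C,\qquad\|\phi\|_{H^2}\le C/\tau.$$

Set $v^c=(-\eta_1\phi,0)$, and determine $w^c$ from $\gamma_{22}(u^c)=-\eta_2v_2$. Since $b_{22}\neq0$, the function $w^c$ is a combination of $\eta_2v_2$ and $\eta_1\phi$ with smooth coefficients. This gives the support and the second bound in (17).

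The $22$ entry of $\gamma(u^c)+\eta\odot v$ is zero. Its $11$ and $12$ entries are
$$\eta_1v_1-\partial_1(\eta_1\phi)\qquad\text{and}\qquad\tfrac12\big(\eta_1v_2+\eta_2v_1-\partial_2(\eta_1\phi)\big),$$
and both are bounded in $L^2$. ∎

**Proof of Theorem 8(b) and (c).** Use Section 5.1 with $k=0$ and $s=1$, and write $\chi=\chi_1$. The integral in (15) shows that each dyadic range of radii contains a bounded number of the discs. Impose (14) and the conditions of Lemma 6 on every $B_l$. With a partition of unity, write $\nabla\chi=\sum_l\eta_l$, where $\eta_l$ is supported in $B(x^l,2\epsilon_l)$ and $|\nabla^j\eta_l|\le C\epsilon_l^{-1-j}$ for $j\le2$.

If $\epsilon_l<36\sqrt t$, Lemma 6 gives (16) on $B_l$ with $u_l^c=0$. Otherwise $\epsilon_l\ge36h$, so $r\ge4r_0$ and $x_2\ge ar/2$ at $x^l$. Then $B_l$ is a full disc, and we obtain $u_l^c$ by imposing the conditions of Lemma 10. Summing over the dyadic ranges, the total number of conditions is at most
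$$C\Big(1+\log\frac Hh+Z^{1/4}\Big)\ \text{ in case (b)},\qquad C\Big(1+\log\frac Hh+\log^2(1+Z)\Big)\ \text{ in case (c)}.\tag{18}$$

Put $z=\chi u+\sum_lu_l^c$. Then
$$\gamma(z)=\chi\gamma(u)+\sum_l\big(\gamma(u_l^c)+\eta_l\odot v\big).$$
The difference $\rho(\chi u)-\chi\rho(u)$ is supported in $\Sigma_1$. Its norm on $B_l$, and the norm $\|\chi u\|_{H^1(B_l)}$, are at most
$$C(\|v\|_{1,B_l}+\|w\|_{2,B_l})\le Ct^{-1}|u|_{B_l}.$$
With (16) and the bounded overlap, we get
$$|z|_{\Omega_i}+t\|z\|_{H^1(\cup B_l)}\le C|u|_i.$$

If $U_T$ meets none of the discs $B(x^l,2\epsilon_l)$, then $\Pi z=z$ on $T$. Otherwise $U_T\subset\overline B_l$ for some $l$, and we apply Lemma 7. Hence $|\Pi z|_i\le C|u|_i$. The corrections $u_l^c$ vanish within distance $h$ of $\partial\Omega_i$, so $\Pi z\in X_i^F$ and $(\Pi z)_F=u_F$. This proves that $\omega_n\le C$ once $n$ exceeds (18).

For smaller $n$, we compare with a thicker shell. If $t\le t_1\le1$, the energy for $t_1$ lies between the energy for $t$ and $(t_1/t)^2$ times that energy. Therefore
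$$\omega_n(t)\le(t_1/t)^2\,\omega_n(t_1).$$
Take $t_1=\max\{t,H^2/(cn)^4\}$ in case (b) and $t_1=\max\{t,H^2e^{-c\sqrt n}\}$ in case (c). With $c$ small and $C_0$ large, $h^2\le t_1\le1$ and $n$ exceeds (18) evaluated for $t_1$. Thus $\omega_n(t)\le C(t_1/t)^2$, which gives both bounds. ∎

## 6 Lower bounds

### 6.1 Arbitrary constraints and weights

**Theorem 11** *Assume the setting of Section 4.1 and $h^2\le t$. Every admissible method with at most $m$ coarse dofs per substructure satisfies the following.*

*(a) If $\mathcal K<0$ at some point of $\Omega$, then $\kappa\ge cZ^2/m^6$.*

*(b) If $\mathcal K=0$ and $b\ne0$ in a nonempty open subset of $\Omega$, then $\kappa\ge cZ^2/m^8$.*

*(c) If $\mathcal K>0$ at some point of $\Omega$, then $\kappa\ge cZ^2e^{-C\sqrt m}$.*

**Proof.** Since $\kappa\ge1$ and $Z\le(H/h)^2$, we may assume that $H/h$ is large. Fix a point of the type in question and a substructure $\Omega_i$ whose closure contains it. Let $F$ be a side of $\Omega_i$, to be chosen, and let $\Omega_j$ be the neighbor across $F$.

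Use adapted coordinates with the origin at an endpoint of $F$. Scale them by $\epsilon\approx H$ so that all substructures touching $\Omega_i$ or $\Omega_j$ lie in $|y|<1/2$. For small $H_0$, these substructures do not touch $\partial\Omega$. Let $O$ be the image of $\Omega_i\cup F\cup\Omega_j$, and let $F^\circ$ be the image of $F$ without its first and last mesh segments.

Call $v\in H^3(O)^2$ *inextensional* if $\nabla^sv=wb$ for some $w$. Since $b\ne0$, this $w$ depends linearly on $v$, and $\|w\|_{H^2(O)}\le C\|v\|_{H^3(O)}$. For $u=(v,w)$ we have $\gamma(u)=0$. Thus (6), (7), and the trace theorem give
$$|\Pi u|_{\Omega_i\cup\Omega_j}\le C\frac t\epsilon\|v\|_{H^3(O)},\qquad\|v-\Pi v\|_{L^2(F^\circ)}\le C\frac{h^2}{H^2}\|v\|_{H^3(O)}.$$

Consider any linear family of inextensional fields with more than $2m$ real parameters. For some nonzero value of the parameters, $\Pi u$, extended by zero dofs, satisfies the hypotheses of Lemma 5. That lemma gives $u^\circ=(v^\circ,w^\circ)$ supported in $|y|\le1/2$, with $v^\circ=\Pi v$ on $F^\circ$. In the scaled variables, it follows that
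$$\|\gamma(u^\circ)\|+\|v^\circ-v\|_{L^2(F^\circ)}\le C\frac{\sqrt\kappa}{Z}\|v\|_{H^3(O)}.\tag{19}$$
It remains to construct the families.

*Cases (a) and (b).* The chart is nearly affine on $\Omega_i$, whose angles are bounded away from $0$ and $\pi$. We can therefore choose $F$ uniformly transversal to the lines $y_2=\text{const}$. Its middle third is a graph over an interval $I$ of the $y_2$ axis, with $|I|\ge c$.

By (10) or (11), $\|\partial_1v_1^\circ\|\le C\|\gamma(u^\circ)\|$. Integration in $y_1$ bounds the trace of $v^\circ_1$ on the graph by the same quantity. So (19) gives
$$\|v_1\|_{L^2(\text{graph})}\le C\frac{\sqrt\kappa}Z\|v\|_{H^3(O)}.\tag{20}$$
Let $f(y_2)$ range over the real trigonometric polynomials of degree at most $m$ and period $|I|$. They have $2m+1$ parameters, and $\|f\|_{H^j(-1,1)}\le Cm^j\|f\|_{L^2(I)}$ for $j\le4$.

In case (a), solve on $Q_1$
$$v_1=f+\epsilon\int_0^{y_1}\Gamma_{11}^\sigma v_\sigma\,dy_1,\qquad v_2=\epsilon\int_0^{y_2}\Gamma_{22}^\sigma v_\sigma\,dy_2.$$
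The Neumann series converges in $L^2$ and in $H^3$, and $v$ is inextensional by (9). We have $\|v\|_{H^3}\le Cm^3\|f\|_{L^2(I)}$, while $\|v_1-f\|_{L^2(\text{graph})}\le C\epsilon\|f\|_{L^2(I)}$. Now (20) gives $Z\le C\sqrt\kappa\,m^3$.

In case (b), put
$$v_1=f,\qquad v_2=-g\,f'\int_0^{y_1}g^{-1}\,dy_1.$$
This field is inextensional by (11), and $\|v\|_{H^3}\le Cm^4\|f\|_{L^2(I)}$. Now (20) gives $Z\le C\sqrt\kappa\,m^4$.

*Case (c).* Any side $F$ will do. Since $v^\circ$ has compact support, $\|v^\circ\|_{H^1}\le C\|\bar\partial v^\circ\|$. By (12) and absorption, this is at most $C\|\gamma(u^\circ)\|$. Hence (19) gives
$$\|v\|_{L^2(F^\circ)}\le C\frac{\sqrt\kappa}Z\|v\|_{H^3(O)}.\tag{21}$$

The two substructures are convex, with angles bounded away from $\pi$. So $O$ omits a sector of fixed opening at the origin. After a rotation,
$$|z+x|\ge c(|z|+x)\qquad\text{for }z\in O,\ x>0.\tag{22}$$

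Let $n=\lfloor\sqrt m\rfloor+1$, and let $2x_0\ge c$ be the modulus of the other endpoint of $F$. For $k=1,\dots,n^2$, put $x_k=x_0e^{-k/n}$, and choose $z_k$ on $F$ with $|z_k|=x_k$. We may assume that all $z_k$ lie on $F^\circ$. Otherwise $Z\le(H/h)^2\le Ce^{2n}$, and there is nothing to prove.

Let $\mathcal R$ be the complex span of the functions $1/(z+x_k)$. It has $2n^2>2m$ real parameters. For $f\in\mathcal R$, solve $v=f+\mathcal T\mathcal Av$ in $L^{3/2}(D)$, and extend $v$ to the plane by the same formula. Away from the poles, $\bar\partial v=1_D\mathcal Av$. So $v$ is smooth near $\overline O$ and is inextensional by (12).

The function $\Phi$ in (13) is holomorphic away from the poles, is locally integrable, and tends to zero at infinity. Hence $\Phi\in\mathcal R$, and $\Phi\ne0$ if $f\ne0$. Lagrange interpolation gives
$$\Phi(z)=\sum_k\Phi(z_k)\,\frac{z_k+x_k}{z+x_k}\prod_{l\ne k}\frac{z-z_l}{z+x_l}\ \prod_{l\ne k}\frac{z_k+x_l}{z_k-z_l}.\tag{23}$$

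Let $z$ be within distance $ce^{-n}$ of $O$. Then (22) remains valid for $x=x_l$, with a smaller constant. So the first quotient in (23) is bounded, and
$$\Big|\frac{z-z_l}{z+x_l}\Big|\le1+C\min\Big(\frac{|z|}{x_l},\frac{x_l}{|z|}\Big),\qquad\Big|\frac{z_k+x_l}{z_k-z_l}\Big|\le\coth\frac{|k-l|}{2n}.$$
The minima sum to at most $Cn$. Also,
$$\sum_{j\ge1}\log\coth\frac j{2n}\le2n\int_0^\infty\log\coth x\,dx\le Cn.$$
Thus both products in (23) are at most $e^{Cn}$ in modulus.

Put $\beta=\max_k|v(z_k)|$, which is positive for $f\ne0$. By (13) and (23), $|v|\le e^{Cn}\beta$ within distance $ce^{-n}$ of $O$. Interior estimates for $\bar\partial v=\mathcal Av$ on discs of that radius give $\|v\|_{C^3(\overline O)}\le e^{Cn}\beta$.

In particular, $|v|\ge\beta/2$ on an arc of $F^\circ$ of length $e^{-Cn}$. Therefore $\|v\|_{H^3(O)}\le e^{Cn}\|v\|_{L^2(F^\circ)}$, and (21) gives $Z\le\sqrt\kappa\,e^{Cn}$. ∎

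### 6.2 Other two-level methods

The number of substructures is $N\approx H^{-2}$. The last result shows that a coarse space of dimension $NZ^{1/3}$ is not peculiar to BDDC.

**Theorem 12** *Assume the setting of Section 4.1, $h^2\le t\le H^2$, and $\mathcal K<0$ at some point of $\Omega$. Consider an Additive Schwarz preconditioner for $K$ with a decomposition $X=V_0+\sum_{i\ge1}V_i$ and any symmetric positive definite forms $b_i$ on $V_i$.*

*Suppose that, for each $i\ge1$, the functions of $V_i$ are supported in a disc of radius $C_1H$, and that no point lies in more than $C_1$ of these discs. If the condition number satisfies $\kappa H^2\le c$, then*
$$\dim V_0\ge c\,\kappa^{-2/3}H^{-2}Z^{1/3}.$$
*Here $c$ depends also on $C_1$.*

**Proof.** For such a preconditioner $M$, the number $u^TM^{-1}u$ is the minimum of $\sum b_i(u^{(i)},u^{(i)})$ over the decompositions $u=\sum u^{(i)}$ [23]. In particular, $|u^{(i)}|^2\le\lambda_{\max}(MK)\,b_i(u^{(i)},u^{(i)})$. The minimizing decomposition therefore satisfies $\sum|u^{(i)}|^2\le\kappa|u|^2$.

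Fix a square $U$ in unscaled asymptotic coordinates, compactly contained in the chart and in $\Omega$. For each disc that meets $U$, (10) gives $\|v^{(i)}\|\le CH|u^{(i)}|$. Suppose that $u\in X$ and that $v$ is orthogonal in $L^2(U)$ to the tangential parts of all functions of $V_0$. Then
$$\|v\|_{L^2(U)}\le\|v-v^{(0)}\|_{L^2(U)}\le CH\sqrt\kappa\,|u|.\tag{24}$$

Put $d_1=C_2H\sqrt\kappa$ and $d_2=(td_1)^{1/3}\le d_1$, with $C_2$ a large constant. If $\kappa H^2$ is small enough, $U$ contains at least $c/(d_1d_2)$ disjoint rectangles of size $d_1\times d_2$. Let $v_1$ be a linear combination of copies of a fixed smooth bump, one scaled to each rectangle. Set $v_2=0$, and determine $w$ from $\gamma_{12}(u)=0$. By (9),
$$\|\gamma(u)\|\le Cd_1^{-1}\|v\|,\qquad\|v\|_{H^3}+\|w\|_{H^2}\le Cd_2^{-3}\|v\|.$$
Since $d_2^3=td_1$ and $h^2\le t$, the estimates (6) and (7) give
$$|\Pi u|\le Cd_1^{-1}\|v\|,\qquad\|v-\Pi v\|\le Chd_1^{-1}\|v\|.$$

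If there were more rectangles than $\dim V_0$, we could choose $v\ne0$ so that (24) applies to $\Pi u$. This would give $\|v\|\le(C/C_2)\|v\|$, which is false for large $C_2$. Hence $\dim V_0\ge c\,d_1^{-4/3}t^{-1/3}$, which is the assertion. ∎

**Remark 13** The results do not determine $\kappa_{\rm opt}(m)$ for $m<C_0(1+\log(H/h))$, nor the constant in the exponent for positive curvature. For surfaces with $\mathcal K\ge0$ that fall under neither (b) nor (c) of Theorem 8, part (a) applies but need not be sharp.
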